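\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\begin{document}
\title{Simpler Proofs for Rank-Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-regret minimization (RRM) problem asks for $r$ tuples of a dataset such that every linear utility function ranks one of them near the top. Xiao and Li solved it exactly in 2D space. In high-dimensional (HD) space, their main theorem gives the algorithm HDRRM a double guarantee: a rank bound for most users and a utility bound for all users.

We give a short, self-contained proof of that theorem, for the same algorithm. The rank bound follows from one convexity inequality, with no concentration estimate. The utility bound follows from comparing one pair of tuples, with no case distinction. The required sample size drops from $O(r\ln n/\delta^2)$ to $r\ln n/\delta$. We also reprove the 2D result, with the same time and space bounds, by replacing the dynamic program with a greedy scan whose optimality is a pigeonhole argument. All proofs allow ties.
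\end{abstract}

\begin{IEEEkeywords}
Top-k query; Rank-regret; Set cover; Sampling; Simplified proofs
\end{IEEEkeywords}

\section{Introduction}
A database often has to offer a short list to users whose preferences it does not know. Suppose that a shop stocks thousands of laptops and has room for ten on its front page. Bob weighs battery life against speed in one way, and the next visitor in another. Which ten laptops give each visitor something close to the top of his or her own ranking?

Asudeh et al.\ \cite{rrr} formalized this question. The \textit{rank-regret} of a set for a user is the rank of its best tuple in that user's ordering of the dataset. They sought the smallest set with rank-regret at most $k$ for all users. In 2D space, they covered the function space by one interval per tuple, at the price of relaxing $k$ to $2k$. The journal version \cite{tods} solves the 2D case exactly.

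Xiao and Li \cite{xl} fixed the size $r$ and minimized the rank-regret. In 2D space, they obtained an optimal solution in $O(n^2\log n)$ time and $O(n^2)$ space \cite[Theorems 4 and 5]{xl}, by a dynamic program over convex chains of skyline lines. In HD space, where the problem is NP-hard, their algorithm HDRRM runs greedy set cover on a random sample and a grid of utility vectors. We regard its double guarantee \cite[Theorem 10]{xl} as the main theorem of their paper. The proof passes through three auxiliary theorems. These rely on the Chernoff--Hoeffding inequality, a distance estimate for the grid from \cite{compact}, and the set-cover bound of \cite{chvatal}. We know of no other proof.

In this paper, we prove both results from the definitions. No cited result is needed in the proofs, but the underlying techniques are not ours. Agarwal et al.\ \cite{akss} combined a net of directions with boundary tuples to control utility. The greedy count goes back to Johnson \cite{johnson} and Lov\'asz \cite{lovasz}. Our sampling lemma is an average-case form of Occam's razor \cite{occam}; a more general form, in terms of mutual information, appears in Harel et al.\ \cite[Lemma C.2]{harel}. The 2D scan adapts the reduction from half-plane problems to interval covering used by Agarwal and Har-Peled \cite{kernels}, Wang and Xue \cite{wx}, and Liu and Wang \cite{lw}.

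Our contributions are as follows.
\begin{itemize}
\item In HD space, we prove the full guarantee of HDRRM (Theorem~\ref{t_main}). Each of its three parts comes down to one short chain of inequalities.
\item The proof needs fewer samples, by a factor of order $1/\delta$, and half the grid resolution. It does not need the size of the greedy cover to be monotone in the rank threshold.
\item In 2D space, we recover the exact result (Theorem~\ref{t_2d}) with a different algorithm, which uses no skyline, convex chain, heap or table of partial solutions. It also handles restricted function spaces.
\end{itemize}

\section{Problem Definition}
We keep the notation of \cite{xl}. The dataset $D$ consists of $n\ge2$ tuples in $[0,1]^d$, where $d\ge2$ is a constant. Attributes are scaled so that each attains the value $1$. The \textit{basis} $B\subseteq D$ contains, for each $i$, one tuple $t$ with $t[i]=1$, so $|B|\le d$.

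A \textit{utility vector} is an element $u$ of the non-negative orthant $\mathbb{L}\subseteq\mathbb{R}^d$. It gives tuple $t$ the utility $w(u,t)=\langle u,t\rangle$. Write $w(u,S)$ for the highest utility in $S$, and $w_k(u,D)$ for the $k$-th highest in $D$, counted with multiplicity. The \textit{rank} of $t$ is
$$\nabla_u(t)=1+|\{s\in D : w(u,s)>w(u,t)\}|.$$

\begin{definition}[Rank-Regret]
For non-empty $S\subseteq D$ and $\mathbb{U}\subseteq\mathbb{L}$, let
$$\nabla_u(S)=\min_{t\in S}\nabla_u(t),\qquad \nabla_\mathbb{U}(S)=\max_{u\in\mathbb{U}}\nabla_u(S).$$
\end{definition}

Given a threshold $k$, we say that $t$ \textit{covers} $u$ if $\nabla_u(t)\le k$. A set covers $u$ if one of its tuples does.

\begin{definition}[RRM and RRRM Problems]
Given $D$ and $r\ge1$, RRM asks for a set $S\subseteq D$ with $|S|\le r$ that minimizes $\nabla_\mathbb{L}(S)$. The restricted problem RRRM replaces $\mathbb{L}$ by a given convex set $\mathbb{U}\subseteq\mathbb{L}$.
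\end{definition}

Ranks depend only on the direction of $u$, so utility vectors may be normalized as convenient.

\section{Theoretical Property}
Both algorithms call a solver that builds a cover for a given threshold $k$. We call $k$ \textit{accepted} if this cover has at most $r$ tuples, and \textit{rejected} otherwise. The value $0$ counts as rejected. The \textit{threshold search} of \cite{xl} tries $k=1,2,4,\dots$ until a value is accepted. It then bisects between the last rejected value and the accepted one, always keeping a rejected lower end and an accepted upper end. When the two ends are adjacent, it returns the upper end $k'$ with its cover.

\begin{lemma}\label{l_search}
If every $k\ge k^*$ is accepted, the search returns some $k'\le k^*$ after $O(1+\log k^*)$ calls.
\end{lemma}
\begin{IEEEproof}
Doubling stops below $2k^*$, which bounds the number of calls. Since $k'-1$ is rejected, $k'-1<k^*$.
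\end{IEEEproof}

Note that the solver may behave arbitrarily below $k^*$.

\section{Algorithm in 2D}
In this section, we solve RRM exactly for $d=2$ and then extend the solution to RRRM. Section~\ref{s_hd} does not depend on this section.

\subsection{Algorithm Preparation}
Identify the utility vector $(x,1-x)$ with $x$, and let $x$ range over an interval $[a,b]$ with $a<b$. For RRM this interval is $[0,1]$. The utility of a tuple is a line as a function of $x$. For a threshold $k$, let
$$I_t=\{x\in[a,b] : \nabla_x(t)\le k\}.$$
The rank of $t$ can change only at the at most $n-1$ points where another line crosses its own. Also, $I_t$ is closed, because $k$ lines that are strictly above $t$ at $x$ remain so near $x$. Hence $I_t$ is a union of $O(n)$ closed intervals, some of which may be single points.

\subsection{Algorithm Description}
Algorithm~\ref{a_scan} moves from left to right. In each round it takes the tuple that stays in the top $k$ longest without interruption. A choice always exists, since a top tuple at $x_j$ covers $x_j$.

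\begin{algorithm}[t]
\caption{Scan}\label{a_scan}
\KwIn{$D$, $k$, $[a,b]$;}
\KwOut{a smallest set that covers $[a,b]$;}
$x_0=a$, $j=0$\;
\While{$x_j<b$}{
Choose $t_j\in D$ and $x_{j+1}\ge x_j$ with $[x_j,x_{j+1}]\subseteq I_{t_j}$, maximizing $x_{j+1}$\;
$j=j+1$\;
}
\Return $\{t_0,\dots,t_{j-1}\}$\;
\end{algorithm}

\begin{theorem}\label{t_scan}
Scan returns a smallest set that covers $[a,b]$.
\end{theorem}
\begin{IEEEproof}
Let $S$ be any set that covers $[a,b]$; the whole of $D$ is one. It suffices to show that there are at most $|S|$ rounds. For round $j$, let $s_j$ be a highest line of $S$ at $x_j$, with ties resolved in favor of larger slope. Then $s_j$ is also highest in $S$ at some $y_j\in(x_j,b]$.

Suppose that $s_i=s_j$ with $i<j$. This line is highest in $S$ at $x_i$ and at $y_j$, and by linearity everywhere between them. So it covers $[x_i,y_j]$ by itself. But $y_j>x_j\ge x_{i+1}$, which contradicts the choice of $x_{i+1}$. Thus the tuples $s_j$ are distinct.
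\end{IEEEproof}

\begin{theorem}\label{t_2d}
In 2D space, the threshold search with Scan solves RRM optimally in $O(n^2\log n)$ time and $O(n^2)$ space, for every $r$.
\end{theorem}
\begin{IEEEproof}
Let $k^*\le n$ be the optimal rank-regret. By Theorem~\ref{t_scan}, every $k\ge k^*$ is accepted. By Lemma~\ref{l_search}, the search returns an optimal set after $O(\log n)$ calls.

Sort the crossing points on each line once, in $O(n^2\log n)$ time and $O(n^2)$ space overall. For a given $k$, one pass along the list of $t$, counting the lines above $t$, produces the components of $I_t$ in order. Each round advances one pointer per tuple to the first component that ends at or after $x_j$. Among these components, it takes the one that contains $x_j$ and ends last. There are at most $n$ rounds and the pointers never move back, so a call takes $O(n^2)$ time.
\end{IEEEproof}

\subsection{Modifications for RRRM}
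The non-zero vectors of a convex set $\mathbb{U}\subseteq\mathbb{L}$ form a convex set, so their values $u[1]/(u[1]+u[2])$ form an interval. As in \cite{xl}, we take its endpoints $a$ and $b$ to be available. The set of points covered by any $S$ is closed, so covering this interval is the same as covering $[a,b]$. If $a=b$, a top tuple at $a$ is optimal. Otherwise both theorems apply unchanged.

\section{Algorithm in HD}\label{s_hd}
In this section, we prove the main theorem. We first show what is gained by covering the sample and by covering the grid. We then show that HDRRM covers both.

\subsection{Algorithm Preparation}
Let $\mathbb{S}$ be the set of unit vectors in $\mathbb{L}$. As in \cite{xl}, a \textit{random user} is a uniform vector in $\mathbb{S}$, independent of the algorithm. HDRRM replaces $\mathbb{S}$ by a list $\mathbb{D}$ with two parts.

The sample $\mathbb{D}_a$ consists of $m$ independent uniform vectors in $\mathbb{S}$. The polar grid, for an integer $\gamma\ge1$, is $\mathbb{D}_b=G_d$, where $G_1=\{1\}$ and
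$$G_{i+1}=\bigl\{(v\sin\tfrac{z\pi}{2\gamma},\ \cos\tfrac{z\pi}{2\gamma}) : v\in G_i,\ z=0,\dots,\gamma\bigr\}.$$
The length of the list, $N=m+|\mathbb{D}_b|\le m+(\gamma+1)^{d-1}$, is not random. Almost surely no vector is repeated, so $N$ is the quantity $|\mathbb{D}|$ of \cite{xl}.

The first lemma uses only the fact that a set must cover every sample in order to be returned. A set that is returned often therefore covers most users.

\begin{lemma}\label{l_sample}
Fix a threshold $k$ and a family of $M$ subsets of $D$. Suppose that an algorithm always returns a member $R$ of the family that covers $\mathbb{D}_a$. Then for a random user $u$,
$$\Pr[\nabla_u(R)\le k]\ge M^{-1/m}.$$
\end{lemma}
\begin{IEEEproof}
For $S$ in the family, let $p_S=\Pr[R=S]$ and $q_S=\Pr[\nabla_u(S)\le k]$. The event $R=S$ requires $S$ to cover $m$ independent samples, so $p_S\le q_S^m$. As $u$ is independent of $R$,
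$$\Pr[\nabla_u(R)\le k]=\sum_S p_Sq_S\ge\sum_S p_S^{1+1/m}\ge M^{-1/m}.$$
The last step holds because $x^{1+1/m}$ is convex and the $M$ numbers $p_S$ have mean $1/M$.
\end{IEEEproof}

\begin{lemma}\label{l_grid}
Let $\sigma=\frac{\pi\sqrt{d-1}}{4\gamma}$. If $B\subseteq R\subseteq D$ and $R$ covers $\mathbb{D}_b$ at a threshold $k\le n$, then for all $u\in\mathbb{S}$,
$$w_k(u,D)\le(1+d\sigma)\,w(u,R).$$
\end{lemma}
\begin{IEEEproof}
Round each of the $d-1$ polar angles of $u$ by at most $\frac{\pi}{4\gamma}$ to get $v\in\mathbb{D}_b$. Write $u=(u'\sin\theta,\cos\theta)$ and $v=(v'\sin\phi,\cos\phi)$, where $u'$ and $v'$ are the unit vectors given by the other angles. Then
\begin{align*}
\Vert u-v\Vert^2&=2-2\cos(\theta-\phi)+\sin\theta\sin\phi\,\Vert u'-v'\Vert^2\\
&\le(\theta-\phi)^2+\Vert u'-v'\Vert^2,
\end{align*}
so $\Vert u-v\Vert\le\sigma$ by induction on the dimension.

Let $s\in R$ cover $v$. Fewer than $k$ tuples beat $s$ at $v$. So among $k$ best tuples for $u$, some $t$ has $\langle v,t-s\rangle\le0$. Since $\Vert t-s\Vert\le\sqrt d$,
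\begin{align*}
w_k(u,D)-w(u,R)&\le\langle u,t-s\rangle\\
&\le\langle u-v,t-s\rangle\le\sigma\sqrt d.
\end{align*}
Finally, $B\subseteq R$ gives $w(u,R)\ge\max_i u[i]\ge1/\sqrt d$, so $\sigma\sqrt d\le d\sigma\,w(u,R)$.
\end{IEEEproof}

\subsection{Algorithm for RRM}
\subsubsection{Solver and Search}
HDRRM \cite{xl} constructs $B$ and $\mathbb{D}$ once. It then runs the threshold search with the greedy solver ASMS, restated as Algorithm~\ref{a_asms}, and outputs the resulting cover $R$.\footnote{The pseudo-code in \cite{xl} omits the call when doubling passes $n$, and bisects as if that value had been accepted. The output is the same: for $r\ge d$, every $k\ge n$ is accepted with the cover $B$, so $k'\le n$.}

\begin{algorithm}[t]
\caption{ASMS \cite{xl}}\label{a_asms}
\KwIn{$D$, $k$, $B$, $\mathbb{D}$;}
\KwOut{a set $Q\supseteq B$ that covers $\mathbb{D}$;}
$Q=B$\;
\While{$Q$ leaves a vector of $\mathbb{D}$ uncovered}{
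Add to $Q$ a tuple that covers the most uncovered vectors\;
}
\Return $Q$\;
\end{algorithm}

\subsubsection{Theoretical Results}
The next statement is \cite[Theorem 10]{xl}, with weaker requirements on $m$ and $\gamma$. Its benchmark is
$$k^*=\min\Bigl\{\nabla_\mathbb{S}(S) : S\subseteq D,\ 1\le|S|\le\frac{r-d}{1+\ln N}\Bigr\},$$
which is defined exactly when $r\ge d+1+\ln N$.

\begin{theorem}\label{t_main}
Let $\delta,\epsilon\in(0,1)$, let
$$m\ge\frac{r\ln n}{\delta},\qquad \gamma\ge\frac{\pi d\sqrt{d-1}}{4\epsilon},$$
and suppose that $k^*$ is defined. Then the output $R$ of HDRRM has the following properties.
\begin{itemize}
\item[(1)] $|R|\le r$ and $\nabla_\mathbb{D}(R)\le k^*$.
\item[(2)] A random user $u$ has $\nabla_u(R)\le k^*$ with probability at least $1-\delta$.
\item[(3)] Every $u\in\mathbb{S}$ has $w(u,R)\ge(1-\epsilon)\,w_{k^*}(u,D)$.
\end{itemize}
As in \cite{xl}, the probability in (2) is over the sample and the user, while (1) and (3) hold for every sample.
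\end{theorem}
\begin{IEEEproof}
(1) Let $S$ attain $k^*$, let $c=|S|$, and let $k\ge k^*$. Since $S$ covers $\mathbb{D}$, at each step of ASMS some tuple of $S$ covers at least a $1/c$ fraction of the uncovered vectors. The greedy choice does no worse. So at most $Ne^{-j/c}$ vectors remain after $j$ steps, and the number of steps is at most
$$\lfloor c\ln N\rfloor+1\le c(1+\ln N)\le r-d.$$
Thus every $k\ge k^*$ is accepted, and Lemma~\ref{l_search} gives (1).

(2) The number $k^*$ does not depend on the sample, and $D$ has at most $n^r$ non-empty subsets of size at most $r$. By (1) and Lemma~\ref{l_sample}, the probability is at least $n^{-r/m}\ge e^{-\delta}\ge1-\delta$.

(3) By (1), Lemma~\ref{l_grid} applies with $k=k^*$. Here $d\sigma\le\epsilon$, and $1/(1+\epsilon)\ge1-\epsilon$.
\end{IEEEproof}

For completeness we include the running time, whose proof is essentially that of \cite[Theorem 11]{xl}.

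\begin{theorem}
For $r\ge d$, HDRRM runs in $O(nN(d+\log n))$ time and $O(nN)$ space.
\end{theorem}
\begin{IEEEproof}
Scoring and sorting $D$ for each vector gives all $nN$ ranks within these bounds. In ASMS, store for each tuple the number of uncovered vectors that it covers. There are at most $N$ steps. Each selection, and the update for each newly covered vector, costs $O(n)$. So a call costs $O(nN)$. Every $k\ge n$ is accepted, so there are $O(\log n)$ calls by Lemma~\ref{l_search}.
\end{IEEEproof}

\subsubsection{Comparison}
Table~\ref{tab} sets the two proofs side by side. The proof in \cite{xl} estimates the coverage of every candidate set at every threshold, and then combines the failure probabilities of the sample and the user. Lemma~\ref{l_sample} bounds the joint probability directly. For the grid, \cite{xl} transfers $w_k$ from $u$ to $v$, transfers a tuple back, and treats small and large $w_k$ separately. Lemma~\ref{l_grid} transfers the single difference $t-s$. It measures the error against $w(u,R)$, which is never small, so no cases arise. Finally, \cite{xl} takes the search to find the smallest accepted threshold, appealing to a trade-off between $k$ and the size of the greedy cover. Lemma~\ref{l_search} makes that step unnecessary.

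\begin{table}[t]
\caption{Comparison of the Proofs in HD}\label{tab}
\centering\footnotesize
\begin{tabular}{l|p{31mm}|p{27mm}}\hline
 & Xiao and Li \cite{xl} & This paper\\ \hline
Part (1) & Set-cover reduction, cited ratio, monotonicity in $k$ & Direct count\\ \hline
Part (2) & Hoeffding, union bound over sets and thresholds & Convexity\\ \hline
Part (3) & Cited grid estimate, two transfers, two cases & Distance identity, one pair of tuples\\ \hline
$m$ & $O(r\ln n/\delta^2)$ & $r\ln n/\delta$\\ \hline
$\gamma$ & $\pi d\sqrt{d-1}/(2\epsilon)$ & $\pi d\sqrt{d-1}/(4\epsilon)$\\ \hline
\end{tabular}
\end{table}

The argument also covers the explicit constants chosen inside the proofs of \cite{xl}. Their $\gamma$ is twice ours. They take $|B|=d$, so at most $M=n(n-d)^{r-d}$ outputs are possible, and their $m$ is at least $\ln M/(2\delta^2)$. Lemma~\ref{l_sample} then gives probability at least $e^{-2\delta^2}$. This is at least $1-\delta$, as one sees by integrating $4x\le1/(1-x)$ over $[0,\delta]$.

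A statement with high probability over the sample alone is also available, by the classical argument of \cite{occam}. Summing $p_S\le q_S^m$ over the sets with $q_S<1-\delta$ gives $\Pr[q_R<1-\delta]\le n^re^{-\delta m}$. This is at most $1/n$ once $m\ge(r+1)\ln n/\delta$.

\subsection{Modifications for Other Distributions or RRRM}
The proofs do not use uniformity. Theorem~\ref{t_main} holds whenever the samples and the user follow the same distribution on $\mathbb{S}$, with repeated vectors counted in $N$.

For RRRM, \cite{xl} draws the samples from $\mathbb{U}$ and keeps only the grid directions that occur in $\mathbb{U}$. Let the user follow the sampling distribution, and define $k^*$ from $\mathbb{U}$ and the new $N$. Parts (1) and (2) then hold with the same proofs. Part (3) holds at every $u\in\mathbb{S}$ within distance $\sigma$ of a retained grid vector; we do not claim it elsewhere.

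\section{Conclusion}
We have reproved the double guarantee of HDRRM from a greedy count, a convexity inequality and a comparison of two tuples. The proof applies to the original algorithm and allows a smaller sample and a coarser grid. In 2D space, a greedy scan solves RRM and RRRM exactly within the original bounds, because each tuple of a solution is its best tuple on at most one interval.

\end{document}
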